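# The complexity of finding one solution of a convex vector optimization problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the unconstrained minimization of a $K$-convex map with values in $\mathbb R^m$, $m\ge2$, whose Jacobian has Lipschitz constant $L$. Here $K$ is any closed convex pointed cone with nonempty interior. Suppose that some weak minimizer lies within distance $R$ of the starting point, and that every value below the initial one is dominated by a value attained within distance $D\le\infty$. A first-order method makes $T$ evaluations and returns $M$ points. We prove that, when the number of variables is unrestricted, the optimal worst-case optimality gap of the best returned point is, up to absolute constants,

$$L\min\left\{\frac{D^2}{T^2},\ R^2\left(T^{-2/m}+M^{-2/(m-1)}\right)\right\},$$

with or without randomization. Thus, if only $L$ and $R$ are prescribed, the cost of visiting a single $\varepsilon$-solution grows like $(LR^2/\varepsilon)^{m/2}$, and no method that returns one point has a rate of convergence. Nevertheless, we give a method that converges to a weak minimizer of every continuously differentiable $K$-convex map that has one, with no completeness assumption.

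*Keywords:* Vector optimization; Weak Pareto optimality; $K$-convexity; Oracle complexity; Steepest descent; Scalarization

## 1. Introduction

A vector optimization problem usually has many solutions, and one often asks for just one of them. For convex problems this looks like a scalar task, since the weak minimizers are exactly the minimizers of weighted sums of the objectives. However, a weighted sum may be unbounded below, or have only very distant minimizers, even when the vector problem has a solution next to the starting point. The weights that lead to this solution are not known in advance.

Descent methods avoid the choice of weights. Fliege and Svaiter [7] introduced steepest descent for the componentwise order, and Graña Drummond and Svaiter [9] extended it to an arbitrary ordering cone $K$. The convergence theorem of [9] is modelled on a scalar result [5] that requires only convexity and the existence of a minimizer. In the vector version, existence is replaced by $K$-completeness: every decreasing sequence of values must be bounded below by a value. The same paper shows by an example how weighting can fail, and points out the need for algorithms that choose the weights.

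The quantitative theory makes a similar replacement. For a scalar convex function with $L$-Lipschitz gradient, the optimal error after $T$ evaluations is of order $LR^2/T^2$, where $R$ is the distance to the *nearest* minimizer [15,16]. Rates with the scalar exponents are known for multiobjective gradient methods [8,21] and their accelerated versions [19,20]. Their constants, however, involve a whole level set or a whole portion of the Pareto front. For instance, Tanabe, Fukuda and Yamashita [20] obtain $O(LD^2/T^2)$, where *every* weakly efficient value below the initial one must be attained within distance $D$; see also [14]. Lower bounds for Pareto stationarity have been given by Sampaio [18]. They come from embedding scalar instances, so their exponents do not depend on the number $m$ of objectives. Exponents that grow with $m$ are familiar when the entire front is to be approximated [1,2], but in that problem the output itself is large.

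The purpose of this paper is to determine what can be achieved under the scalar hypothesis, namely that one solution exists within distance $R$. We measure the error by the largest amount by which all objectives can still be decreased simultaneously. For smooth $K$-convex problems with $m\ge2$ and arbitrarily many variables, we show that the optimal error of a first-order method that makes $T$ evaluations and returns $M$ points is of order

$$L\min\left\{\frac{D^2}{T^2},\ R^2\left(T^{-2/m}+M^{-2/(m-1)}\right)\right\}.\tag{1}$$

The constants depend on neither $m$ nor $K$. The upper bound is deterministic, and the lower bound covers randomized methods.

Formula (1) has three consequences. First, if $D$ is not bounded, about $(LR^2/\varepsilon)^{m/2}$ evaluations are needed before even one $\varepsilon$-solution is visited. So finding a single solution of a smooth convex problem is exponentially hard in the number of objectives. Second, for a method that returns one point, (1) becomes $L\min\{D^2/T^2,R^2\}$. One cannot do essentially better than either to run the accelerated method or to return the starting point. Third, the convergence theorem of [9] admits no rate in terms of $L$ and $R$. The objectives behind these statements are $K$-complete and have compact level sets.

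We also show that a polynomial dependence on $1/\varepsilon$ persists with only $m$ variables, whereas scalar convex problems of fixed dimension need $O(\log(1/\varepsilon))$ evaluations. On the positive side, the existence of a solution does suffice for convergence, provided that descent is given up. We construct a method whose weights and iterates both converge whenever a weak minimizer exists.

The paper is organized as follows. Section 2 introduces the problem class and the model of computation. Section 3 proves the upper bounds. Section 4 constructs the hard objectives, and Section 5 uses them to establish (1), which is Theorem 5.2. Section 6 treats a fixed number of variables. Section 7 proves convergence without completeness, and Section 8 contains some final remarks.

## 2. Basic definitions

Let $K\subset\mathbb R^m$ be a closed convex pointed cone with nonempty interior. Throughout, $m\ge2$ and $d:=m-1$. We write $a\preccurlyeq_K b$ if $b-a\in K$. Let $K^*$ be the positive polar cone, fix $e\in\operatorname{int}K$, and put

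$$W:=\{w\in K^*\mid\langle w,e\rangle=1\}.$$

This is a compact convex set of dimension $d$. Given a differentiable map $F:\mathbb R^n\to\mathbb R^m$ with Jacobian $JF$, set $f_w:=\langle w,F\rangle$. The map $F$ is *$K$-convex* if $f_w$ is convex for all $w\in W$. We call it *$L$-smooth* if $\nabla f_w$ is $L$-Lipschitz for all $w\in W$. For $K=\mathbb R^m_+$ and $e=(1,\dots,1)$, these are the usual conditions on the components of $F$.

A point $x$ is a *weak $K$-minimizer* if no $z$ satisfies $F(x)-F(z)\in\operatorname{int}K$. It is a *$K$-minimizer* if no $z$ satisfies $F(x)-F(z)\in K\setminus\{0\}$. For $K$-convex $F$, the weak $K$-minimizers are the minimizers of the functions $f_w$, $w\in W$. If $w$ is in the relative interior of $W$, every minimizer of $f_w$ is a $K$-minimizer (see [12]).

The *optimality gap* of $x$ is

$$\operatorname{gap}(x):=\sup\{t\mid F(z)+te\preccurlyeq_K F(x)\text{ for some }z\}=\sup_z\min_{w\in W}\big(f_w(x)-f_w(z)\big).$$

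It is nonnegative and vanishes exactly at the weak $K$-minimizers. It is the gap function of the equilibrium problem in [9, Section 7], and for the orthant it is the merit function $u_0$ used in [19–21]. Clearly,

$$\operatorname{gap}(x)\le f_w(x)-\inf f_w\qquad\text{for all }w\in W.\tag{2}$$

If $W$ is replaced by another compact generator of $K^*$ not containing $0$, as is allowed in [9], then $L$ and the gap change by factors that depend only on the two generators.

We take the origin as the starting point. For $L,R>0$ and $0<D\le\infty$, let $\mathcal F(L,R,D)$ be the class of $K$-convex $L$-smooth maps, in any number of variables, that satisfy the following assumptions.

**H1.** There is a weak $K$-minimizer $x^*$ with $\|x^*\|\le R$.

**H2.** If $F(x)\preccurlyeq_K F(0)$, then $F(z)\preccurlyeq_K F(x)$ for some $z$ with $\|z\|\le D$.

Assumption H2 follows from [20, Assumption 3.1], whose constant is our $D^2$. For $D=\infty$ it is void.

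**Definition 2.1.** A *$(T,M)$-method* evaluates the pair $(F,JF)$ at no more than $T$ points, called *queries*, and then returns a list of at most $M$ points. Each query, and the list, is a measurable function of the previous answers and of a random seed. The method may depend on $n,K,e,L,R,D$. Its *error* on $F$ is the expected value of the smallest gap in its list. We denote by $\mathcal E(T,M)$ the infimum, over all $(T,M)$-methods, of the supremum of the error over $\mathcal F(L,R,D)$.

As usual [15], only evaluations are counted. The method need not know which point of its list is the best. Rescaling $x$ and $F$ shows that $\mathcal E(T,M)/(LR^2)$ depends on $L,R,D$ only through $D/R$. Hence we may give $L$ and $R$ any convenient values in the proofs.

## 3. A scalarization method with variable weights

In this section $L=R=1$. We first recall Nesterov's accelerated method for minimax problems [16, Section 2.3], in the form given by Tseng [22].

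**Lemma 3.1.** *Let $F$ be $K$-convex and $1$-smooth, let $P\subset W$ be nonempty and compact, and let $\omega:P\to\mathbb R$ be continuous. Put $\Phi(x):=\max_{w\in P}(f_w(x)+\omega(w))$. With $N\ge1$ queries, the first of them at $0$, one can find $x_N$ such that*

$$\Phi(x_N)-\Phi(z)\le\frac{2\|z\|^2}{(N+1)^2}\qquad\text{for all }z\in\mathbb R^n.$$

**Proof.** A query at $y$ determines the convex function

$$\Phi(x;y):=\max_{w\in P}\big(f_w(y)+\langle\nabla f_w(y),x-y\rangle+\omega(w)\big),$$

which satisfies $\Phi(x;y)\le\Phi(x)\le\Phi(x;y)+\frac12\|x-y\|^2$. Let $\tau_0=1$, and define $\tau_{k+1}\in(0,1)$ by $(1-\tau_{k+1})/\tau_{k+1}^2=1/\tau_k^2$. Then $\tau_k\le2/(k+2)$. Starting from $x_0=z_0=0$, set

$$\begin{aligned}
y_k&=(1-\tau_k)x_k+\tau_kz_k,\\
z_{k+1}&=\arg\min_z\left\{\Phi(z;y_k)+\tfrac{\tau_k}2\|z-z_k\|^2\right\},\\
x_{k+1}&=(1-\tau_k)x_k+\tau_kz_{k+1}.
\end{aligned}$$

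Using the convexity of $\Phi(\cdot\,;y_k)$ and then the strong convexity of the subproblem, we get, for every $z$,

$$\begin{aligned}
\Phi(x_{k+1})&\le(1-\tau_k)\Phi(x_k)+\tau_k\left(\Phi(z_{k+1};y_k)+\tfrac{\tau_k}2\|z_{k+1}-z_k\|^2\right)\\
&\le(1-\tau_k)\Phi(x_k)+\tau_k\Phi(z)+\tfrac{\tau_k^2}2\left(\|z-z_k\|^2-\|z-z_{k+1}\|^2\right).
\end{aligned}$$

Subtract $\Phi(z)$, divide by $\tau_k^2$ and add over $k<N$. This gives $\Phi(x_N)-\Phi(z)\le\tau_{N-1}^2\|z\|^2/2$. □

The next bound is known for the orthant [20]. We include its proof for general cones.

**Proposition 3.2.** *If $D<\infty$, there is a deterministic $(T,1)$-method with error at most $2D^2/T^2$ on $\mathcal F(1,1,D)$.*

**Proof.** Let $\Phi(x):=\max_{w\in W}(f_w(x)-f_w(0))$. If $F(z)+te\preccurlyeq_KF(x)$, then $\Phi(z)+t\le\Phi(x)$. Hence $\operatorname{gap}(x)\le\Phi(x)-\inf\Phi$. Moreover, $\Phi(x)\le\Phi(0)$ means that $F(x)\preccurlyeq_KF(0)$. So, by H2, the infimum of $\Phi$ is attained in the ball of radius $D$. Now apply Lemma 3.1. □

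To make use of H1 we have to search for the weight $w^*$ associated with $x^*$. We will discretize the difference between the weight and the value $F(x^*)$, because a mesh of size $r$ in this variable produces an error of only $r^2$. The same device underlies the approximation of convex bodies by polytopes in [3,6]. To obtain constants independent of the cone, we use Milman's ellipsoid theorem in the following form.

**Theorem 3.3** ([13]; see [17, Chapter 7]). *There is an absolute constant $\kappa\ge1$ with the following property. Let $S$ be an origin-symmetric convex body in a $k$-dimensional real space $V$. Then $V$ has an inner product $(\cdot|\cdot)$ such that both $S$ and*

$$S^\circ:=\{q\in V\mid(v|q)\le1\text{ for all }v\in S\}$$

*can be covered by at most $\kappa^k$ translates of the unit ball.*

Write $|\cdot|$ for the corresponding norm, and let $\kappa_1:=8\kappa^2$. The set $S+\frac52S^\circ$ is covered by at most $\kappa^{2k}$ balls of radius $7/2$. Each of these is covered by at most $(1+7/r)^k$ balls of radius $r$. So, for $0<r\le1$, this set has an $r$-net with at most $(\kappa_1/r)^k$ points.

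**Algorithm 1** (*Variable-weight scalarization*).

1. *Take $r\in(0,1]$. Query the origin, set $P:=\{w\in W\mid\|\nabla f_w(0)\|\le1\}$, and choose $w_0\in P$.*
2. *Set $S:=P-P$ and $V:=\operatorname{span}S$. Equip $V$ with the inner product of Theorem 3.3.*
3. *Choose an $r$-net $\mathcal N\subset V$ of $S+\frac52S^\circ$ with at most $(\kappa_1/r)^d$ points.*
4. *For each $a\in\mathcal N$, apply Lemma 3.1 with $N=\lfloor1/r\rfloor$ to*
$$\Phi_a(x):=\max_{w\in P}\left\{f_w(x)-f_w(0)-\tfrac12|w-w_0-a|^2\right\}.$$
5. *Return the points $x_a$, $a\in\mathcal N$, obtained in step 4.*

**Proposition 3.4.** *For $F\in\mathcal F(1,1,\infty)$, Algorithm 1 is well defined, makes at most $(\kappa_1/r)^m$ queries and returns at most $(\kappa_1/r)^d$ points. One of these points has gap at most $5r^2/2$.*

**Proof.** We may suppose that $F(0)=0$. Let $x^*$ be as in H1, and let $w^*\in W$ satisfy $\nabla f_{w^*}(x^*)=0$. Then $\|\nabla f_{w^*}(0)\|\le1$, so $w^*\in P$ and the algorithm is well defined. The counts follow from steps 3 and 4, since all the runs begin with the query at $0$.

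For $w\in P$, convexity and smoothness give $-1\le f_w(x^*)\le3/2$. Define $q\in V$ by $(v|q)=\langle v,F(x^*)\rangle$ for all $v\in V$. Then $q\in\frac52S^\circ$, and so

$$a^*:=w^*-w_0-q\in S+\tfrac52S^\circ.$$

Choose $a=a^*+p\in\mathcal N$ with $|p|\le r$. For $w=w^*+v\in P$,

$$\begin{aligned}
f_w(x^*)-\tfrac12|w-w_0-a|^2&=f_{w^*}(x^*)+(v|q)-\tfrac12|v+q-p|^2\\
&=f_{w^*}(x^*)-\tfrac12|q-p|^2+(v|p)-\tfrac12|v|^2.
\end{aligned}$$

Hence $\Phi_a(x^*)\le f_{w^*}(x^*)-\frac12|q-p|^2+\frac12r^2$. On the other hand, taking $w=w^*$ in the maximum gives $\Phi_a(x_a)\ge f_{w^*}(x_a)-\frac12|q-p|^2$. By (2) and Lemma 3.1,

$$\operatorname{gap}(x_a)\le f_{w^*}(x_a)-f_{w^*}(x^*)\le\Phi_a(x_a)-\Phi_a(x^*)+\tfrac12r^2\le\tfrac52r^2.\qquad\square$$

## 4. A family of hard objectives

We now construct objectives for which such a search cannot be avoided. There will be about $r^{-d}$ candidate weights, and testing one of them will take about $1/r$ queries. The construction combines the chains of affine functions of Nemirovski and Yudin [15], smoothing by infimal convolution as in [10], random directions as in [23], and a term that neutralizes distant queries, in the spirit of [4]. The additional feature is that many chains are placed along a paraboloid, so that a query can advance the chain of only one candidate.

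The affine hull of $W$ is a hyperplane that misses the origin. Hence there is a linear map $A:\mathbb R^m\to\mathbb R^d$ such that the image of the relative interior of $W$ contains the closed unit ball.

Write $x=(u,y)$ with $u\in\mathbb R^d$. For a convex function $h:\mathbb R^n\to\mathbb R$, let

$$H(x):=\min_{x'}\left\{h(x')+\tfrac12\|x-x'\|^2\right\},\qquad F_h(u,y):=H(u,y)\,e-A^tu.$$

The minimizer $\hat x=(\hat u,\hat y)$ is the *proximal point* of $x$ for $h$. It is characterized by $x-\hat x\in\partial h(\hat x)$. Recall that $H$ is convex and that $\nabla H(x)=x-\hat x$ is $1$-Lipschitz. The scalarizations of $F_h$ are $f_w=H-\langle Aw,u\rangle$, so $F_h$ is $K$-convex and $1$-smooth.

**Lemma 4.1.** *Let $\hat x$ be the proximal point of $x$ for $h$.*

1. *If $h'\ge h$ is convex and $h'(\hat x)=h(\hat x)$, then $\hat x$ is also the proximal point of $x$ for $h'$. Moreover, $F_h$ and $F_{h'}$ have the same value and Jacobian at $x$.*
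2. *Let $\|z\|\le1$. If $h(u,y)-\langle z,u\rangle$ attains its minimum at $(z,y^*)$, then $(2z,y^*)$ is a $K$-minimizer of $F_h$.*
3. *For the map $F_h$, we have $\operatorname{gap}(x)\ge h(\hat x)-\inf_{y'}h(\hat u,y')$.*

**Proof.** Item 1 follows from the definition of $H$ and the formula for its gradient.

Item 2. Since $(z,0)\in\partial h(z,y^*)$, we have $\nabla H(2z,y^*)=(z,0)$. So $(2z,y^*)$ minimizes $f_w$ for a relative interior point $w$ of $W$ with $Aw=z$.

Item 3. For every $y'$,

$$H(u,y')\le h(\hat u,y')+\tfrac12\|u-\hat u\|^2\le h(\hat u,y')+H(x)-h(\hat x).$$

It remains to observe that $F_h(x)-F_h(u,y')=(H(x)-H(u,y'))\,e$. □

Fix $T\ge1$, $r\in(0,1/16]$, and integers $N\ge1/r$ and $\nu\ge1$. Take a maximal subset of the closed unit ball of $\mathbb R^d$ that contains $0$ and whose points are at mutual distance at least $4r$. Let $Z$ be this set with $0$ removed, and call its elements *sites*. Comparing volumes gives $\#Z+1\ge(4r)^{-d}$, whence

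$$\#Z\ge\tfrac12(4r)^{-d}.\tag{3}$$

Let $Q(u):=\frac12\|u\|^2$, and define

$$\begin{aligned}
&a_0(u):=Q(u),&&N_0:=T+1,&&\gamma_0:=r/\sqrt{8T+12},\\
&a_z(u):=Q(u)+r^2-\tfrac12\|u-z\|^2,&&N_z:=N,&&\gamma_z:=\gamma:=1/\sqrt{8N^3}\qquad(z\in Z).
\end{aligned}$$

For a site $z$, the function $a_z$ is affine with gradient $z$, and

$$a_z(u)\le Q(u)-r^2\quad\text{whenever }\|u-z\|\ge2r.\tag{4}$$

Let $y$ range over an orthogonal sum of copies of $\mathbb R^\nu$, one for each pair $(z,i)$ with $z\in Z\cup\{0\}$ and $1\le i\le N_z$. Choose a unit vector $\xi_{z,i}$ in the copy indexed by $(z,i)$. *Chain $z$* consists of the *pieces*

$$\pi_{z,i}(u,y):=a_z(u)-4i\gamma_z^2+\gamma_z\langle\xi_{z,i},y\rangle,\qquad i=1,\dots,N_z.$$

Put

$$\bar y:=-\sum_{z,i}\frac{2r^2}{\gamma_z}\,\xi_{z,i},\qquad\rho:=2\|\bar y\|+4.$$

The number $\rho$ depends neither on $\nu$ nor on the choice of the $\xi_{z,i}$. We call $Q(u)-r^2$ the *floor*, and $Q(u)+r^2+2\|y\|-\rho$ the *wall*. Let $h$ be the maximum of the floor, the wall and all the pieces. Finally, for each site $\zeta$, define

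$$b_\zeta(u):=a_\zeta(u)-4N\gamma^2,\qquad h_\zeta:=\max\{h,b_\zeta\},\qquad F_\zeta:=F_{h_\zeta}.$$

If $\|y\|\ge\rho$, the wall dominates the floor, all the pieces and $b_\zeta$. If $\|y\|\le\|\bar y\|+3/2$, the wall is strictly below the floor. At $y=\bar y$ every piece is below the floor too, so

$$h_\zeta(u,\bar y)=\max\{Q(u)-r^2,\ b_\zeta(u)\}.\tag{5}$$

**Lemma 4.2.** *For every site $\zeta$, we have $F_\zeta\in\mathcal F(1,3,7rT)$. The point in H1 may be taken to be a $K$-minimizer, and all the scalarizations $f_w$, $w\in W$, are coercive.*

**Proof.** Let $y^*:=-4N\gamma\sum_i\xi_{\zeta,i}$, so that $\|y^*\|^2=16N^3\gamma^2=2$. Since $4N\gamma^2=1/(2N^2)\le r^2/2$, we have $b_\zeta(\zeta)>Q(\zeta)$. At $(\zeta,y^*)$, the pieces of chain $\zeta$ are below $b_\zeta(\zeta)$. The floor, the wall and, by (4), all the other pieces are at most $Q(\zeta)$. So $h_\zeta$ touches its affine minorant $b_\zeta$ at $(\zeta,y^*)$. By Lemma 4.1, $(2\zeta,y^*)$ is a $K$-minimizer, and its norm is at most $\sqrt6<3$.

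Let $H$ be the envelope of $h_\zeta$, and suppose that $F_\zeta(u,y)\preccurlyeq_KF_\zeta(0)$. Using the floor, a weight with $Aw=0$, and (4), we get

$$\tfrac14\|u\|^2-r^2\le H(u,y)\le H(0)\le h_\zeta(0)\le0.$$

Hence $\|u\|\le2r$, and $u/2$ is at distance at least $3r$ from every site. Let $y^0:=-(r^2/\gamma_0)\sum_i\xi_{0,i}$. At $(u/2,y^0)$, the function $h_\zeta$ equals the floor. Therefore

$$H(u,y^0)\le Q(u/2)-r^2+\tfrac12\|u/2\|^2=\tfrac14\|u\|^2-r^2\le H(u,y),$$

which means that $F_\zeta(u,y^0)\preccurlyeq_KF_\zeta(u,y)$. Moreover,

$$\|(u,y^0)\|^2\le4r^2+(T+1)(8T+12)r^2\le49r^2T^2.$$

This proves H2. Finally, the wall gives $H(u,y)\ge\frac14\|u\|^2+2\|y\|-\text{const}$, so every $f_w$ is coercive. □

In particular, $F_\zeta$ has compact level sets, and hence it is $K$-complete.

We say that a point $x=(u,y)$ *misses* the piece $\pi_{z,i}$ if $|\langle\xi_{z,i},y\rangle|\le\gamma_z$.

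**Lemma 4.3.** *Let $g$ be the maximum of the floor, the wall and any set of pieces, and let $\hat x$ be the proximal point of $x$ for $g$. Then $\|y-\hat y\|\le2$. If $x$ misses $\pi_{z,i}$, then, whether or not this piece occurs in $g$,*

$$a_z(\hat u)-(4i+2)\gamma_z^2\le\pi_{z,i}(\hat x)\le a_z(\hat u)-(4i-1)\gamma_z^2.\tag{6}$$

*In particular, of two missed pieces of the same chain, the earlier one is larger at $\hat x$.*

**Proof.** The first claim holds because $g$ is $2$-Lipschitz in $y$. The wall is inactive if $\hat y=0$, so the inclusion $x-\hat x\in\partial g(\hat x)$ gives

$$y-\hat y=s\hat y+\sum_{z,i}\lambda_{z,i}\gamma_z\xi_{z,i},\qquad s\ge0,\quad0\le\lambda_{z,i}\le1.$$

The $\xi_{z,i}$ are orthonormal. Hence, for a missed piece,

$$\langle\xi_{z,i},\hat y\rangle=\frac{\langle\xi_{z,i},y\rangle-\lambda_{z,i}\gamma_z}{1+s}\in[-2\gamma_z,\gamma_z].$$

This is (6), and the last claim follows from it. □

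## 5. Complexity analysis: the general case

We now show that, with constant probability, a method does not discover which site has been singled out.

**Proposition 5.1.** *Suppose that $\#Z\ge4rT$ or $\#Z\ge2M$. For every $(T,M)$-method, one can choose $N$, $\nu$, the vectors $\xi_{z,i}$ and a site $\zeta$ so that the error of the method on $F_\zeta$ is at least $r^2/128$.*

**Proof.** If $\#Z\ge4rT$, take $N=\lceil1/r\rceil$. Otherwise take $N=\max\{\lceil1/r\rceil,2T\}$. Draw the $\xi_{z,i}$ independently, and uniformly from their unit spheres.

*Step 1: a simulated run.* We answer the queries by the following rule. Initially no piece is revealed. When the $k$th query $x$ is made:

- Reveal $\pi_{0,k}$. Let $g^-$ be the maximum of the floor, the wall and the revealed pieces, and let $\tilde x=(\tilde u,\tilde y)$ be the proximal point of $x$ for $g^-$.
- At most one site $z$ satisfies $\|\tilde u-z\|<2r$. If there is one, *select* it, and reveal the first unrevealed piece of its chain, if any remains.
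- Let $g$ be the maximum of the floor, the wall and the pieces now revealed. Answer with the value and Jacobian of $F_g$ at $x$.

If necessary, the method is extended arbitrarily to inconsistent sequences of answers.

Let $\mathcal G$ be the event that every query and every returned point with $\|y\|\le\rho+2$ misses all the pieces that were unrevealed when that point was chosen. Given the seed and the pieces revealed so far, the next query, or the final list, is determined. The unrevealed directions are still independent and uniform. By Chebyshev's inequality, such a point fails to miss a given unrevealed piece $\pi_{z,i}$ with probability at most $(\rho+2)^2/(\nu\gamma_z^2)$. There are at most $T+M$ points, and the number of pieces does not depend on $\nu$. So we can fix $\nu$ such that $\mathbb P(\mathcal G)\ge1/2$. In Steps 2 and 3 we assume that $\mathcal G$ occurs.

*Step 2: the answers are those of $F_h$.* Let $x$ be the $k$th query, and let $\hat x$ be its proximal point for $g$. By Lemma 4.1, it suffices to show that $h(\hat x)=g(\hat x)$. If $\|y\|>\rho+2$, then $\|\hat y\|>\rho$ and both functions equal the wall at $\hat x$.

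Otherwise, $x$ misses all the pieces absent from $g$, as well as those revealed at this query. By Lemma 4.3, the absent pieces of chain $0$ are below $\pi_{0,k}$ at $\hat x$. By (4) and (6), the missed pieces of a site $z$ with $\|\hat u-z\|\ge2r$ are strictly below the floor at $\hat x$.

It remains to consider a site $z$ with $\|\hat u-z\|<2r$. We claim that $z$ is the selected site. This is clear if $\hat x=\tilde x$. If $\hat x\ne\tilde x$, then a new piece of a selected site $z'$ has been revealed. This piece is active in $g$ at $\hat x$, since otherwise $g=g^-$ near $\hat x$, and $\hat x$ would be the proximal point for $g^-$. So the piece is not below the floor at $\hat x$. Hence $\|\hat u-z'\|<2r$ and $z'=z$, as claimed. Now either chain $z$ has no absent pieces, or they are all below its newly revealed piece at $\hat x$, by Lemma 4.3. Thus $h(\hat x)=g(\hat x)$.

*Step 3: unexplored sites.* Call a site $\zeta$ *unexplored* if at most $N/2$ of its pieces are revealed by the end of the run. Fix such a site. Let $x$ be any query or returned point, and let $\hat x$ now be its proximal point for $h$. We claim that

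$$h(\hat x)\ge Q(\hat u)-\frac{r^2}2,\qquad h(\hat x)\ge b_\zeta(\hat u)+\frac1{8N^2}.\tag{7}$$

If $\|y\|>\rho+2$, both inequalities follow from $h(\hat x)\ge Q(\hat u)+r^2+\rho$. Otherwise, $x$ misses the pieces that are never revealed. These include $\pi_{0,T+1}$, and some $\pi_{\zeta,i}$ with $i\le N/2+1$. Since $(4T+6)\gamma_0^2=r^2/2$, $4i+2\le3N$ and $N\gamma^2=1/(8N^2)$, (7) follows from (6).

By (7), $h_\zeta(\hat x)=h(\hat x)$. So, by Step 2 and Lemma 4.1, the simulated run coincides with the run of the method on $F_\zeta$ with the same seed. By item 3 of Lemma 4.1 and (5), each returned point satisfies, for the map $F_\zeta$,

$$\operatorname{gap}(x)\ge h(\hat x)-\max\{Q(\hat u)-r^2,\ b_\zeta(\hat u)\}.$$

In view of (4) and (7), this gives

$$\operatorname{gap}(x)\ge\frac1{8N^2}\ \text{ always},\qquad\operatorname{gap}(x)\ge\frac{r^2}2\ \text{ if }\|\hat u-\zeta\|\ge2r.\tag{8}$$

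*Step 4: counting.* At most $T$ pieces belonging to sites are revealed in all. If $\#Z\ge4rT$, the number of sites that are not unexplored is at most $2T/N\le\#Z/2$. For each unexplored site, (8) and $N\le2/r$ show that all the returned points have gap at least $r^2/32$.

In the other case $N\ge2T$, so every site is unexplored. For each returned point, $\hat u$ is at distance less than $2r$ from at most one site. This excludes at most $M\le\#Z/2$ sites. For each remaining site, all the returned points have gap at least $r^2/2$.

Now draw $\zeta$ uniformly from $Z$, independently of everything else. With probability at least $1/4$, every point returned on $F_\zeta$ has gap at least $r^2/32$. Averaging over the directions and $\zeta$, we find a fixed choice for which the error is at least $r^2/128$. □

We can now prove the main result.

**Theorem 5.2.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $m\ge2$, let $K\subset\mathbb R^m$ be a closed convex pointed cone, and let $e\in\operatorname{int}K$. For $L,R>0$, $0<D\le\infty$ and integers $T,M\ge1$, put*

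$$\Delta:=L\min\left\{\frac{D^2}{T^2},\ R^2\left(T^{-2/m}+M^{-2/(m-1)}\right)\right\}.$$

*Then the optimal error on $\mathcal F(L,R,D)$, with the number of variables unrestricted, satisfies*

$$c_1\Delta\le\mathcal E(T,M)\le c_2\Delta.$$

*The upper bound is achieved by a deterministic method. The lower bound holds even for the subclass of maps that have coercive scalarizations and a $K$-minimizer of norm at most $R$.*

**Proof.** Let $\sigma:=\max\{T^{-1/m},M^{-1/d}\}$.

For the upper bound, take $L=R=1$ and $r:=\kappa_1\sigma$. If $r\le1$, Proposition 3.4 shows that Algorithm 1 is a $(T,M)$-method with error at most $5r^2/2$. If $r>1$, return the origin, whose gap is at most $1/2$ by H1 and (2). Use this method or that of Proposition 3.2, whichever has the better guarantee.

For the lower bound, take $L=1$, $R=3$ and

$$r:=\min\left\{\frac D{7T},\ \frac\sigma{16}\right\}.$$

If $\sigma=T^{-1/m}$, then $(4r)^{-m}\ge2T$, and (3) gives $\#Z\ge2r(4r)^{-m}\ge4rT$. If $\sigma=M^{-1/d}$, then $(4r)^{-d}\ge4M$, and (3) gives $\#Z\ge2M$. By Proposition 5.1, every method has error at least $r^2/128$ on some $F_\zeta$. By Lemma 4.2, this map belongs to the stated subclass of $\mathcal F(1,3,D)$. Since $r^2$ is at least an absolute constant times $\Delta$, the result follows. □

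**Corollary 5.3.** *Consider the class $\mathcal F(L,R,\infty)$.*

1. *For $\varepsilon>0$, the least $T$ with $\mathcal E(T,T)\le\varepsilon$ satisfies*
$$\left(c_1LR^2/\varepsilon\right)^{m/2}\le T\le\left\lceil\left(2c_2LR^2/\varepsilon\right)^{m/2}\right\rceil.$$
*In particular, the lower bound applies to every method that is judged by the best of its queries.*
2. *For every $T$, we have $\mathcal E(T,1)\ge c_1LR^2$.*
3. *For every $k$, there is a $K$-complete map in this class on which the $K$-steepest descent method of [9], started at $0$ with exact directions and generator $W$, satisfies $\operatorname{gap}(x^j)\ge c_1LR^2$ for all $j\le k$.*

**Proof.** Items 1 and 2 are the cases $M=T$ and $M=1$ of Theorem 5.2.

Item 3. The exact direction $v$ at $x$ satisfies $\langle\nabla f_w(x),v\rangle\le-\|v\|^2$ for all $w\in W$ [9, Section 5]. So the Armijo test with parameter $\beta$ accepts every step $t\le2(1-\beta)/L$. Hence computing $x^k$ is a $(T,1)$-method, with $T$ depending only on $k$, $\beta$ and $L$. The proof of Theorem 5.2 provides a $K$-complete map with $\operatorname{gap}(x^k)\ge c_1LR^2$. Finally, the gap does not increase along a $K$-decreasing sequence. □

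## 6. Complexity analysis: the fixed-dimension case

The objectives of Section 4 have many variables. In scalar optimization this is unavoidable, because the center of gravity method reaches accuracy $\varepsilon$ with $O(n\log(LR^2/\varepsilon))$ queries [15]. For vector problems, the last term of (1) is already present when $n=m$.

**Theorem 6.1.** *Fix $n\ge m$. For every $(T,M)$-method, there is a map of $n$ variables in $\mathcal F(L,R,\infty)$ on which its error is at least $2^{-10}LR^2M^{-2/(m-1)}$.*

**Proof.** Take $L=1$ and $R=2$. Write $x=(u,y)$ as before, and let $t$ be the first coordinate of $y$. Put $s:=(4M)^{-1/d}$, and choose $\eta\in(0,s^2/4]$ with $T(2\eta)^{d/2}\le1/4$.

We first construct a function $h(u,y)=Q(u)+\psi(t)$, where $\psi$ is convex, strictly decreasing and $1$-Lipschitz. For any such function, the proximal point of $x$ satisfies $t\le\hat t\le t+1$. So the answer of $F_h$ at $x$ depends only on the restriction of $\psi$ to $(-\infty,t+1]$.

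Regard the $T$ queries as rounds $1,\dots,T$, and the returned list as round $T+1$. Set $Y_0:=0$ and $\psi(t):=-t$ for $t\le0$. Suppose that $Y_0<\dots<Y_k$ have been chosen, and that $\psi$ has been defined on $(-\infty,Y_k]$, with $\psi(Y_k)>-\eta$. Let $\mathcal A_k$ be the event that, for $1\le j\le k$, the points of round $j$ satisfy $t\le Y_j-1$. This event does not depend on how $\psi$ is continued. When it occurs, neither do the points of round $k+1$. So we can choose $Y_{k+1}>Y_k$ such that

$$\mathbb P(\mathcal A_k\setminus\mathcal A_{k+1})\le\frac1{4(T+1)}.$$

Continue $\psi$ affinely on $[Y_k,Y_{k+1}]$, with a negative slope so close to zero that $\psi$ remains convex and $\psi(Y_{k+1})>-\eta$. Beyond $Y_{T+1}$, keep the last slope, so that $\inf\psi=-\infty$. With probability at least $3/4$, all the queries and returned points of the run on $F_h$ satisfy $\psi(\hat t)>-\eta$.

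Now draw $\zeta$ uniformly from the unit ball of $\mathbb R^d$, and let

$$\ell_\zeta(u):=Q(u)-\tfrac12\|u-\zeta\|^2,\qquad h_\zeta:=\max\{h,\ell_\zeta\}.$$

The function $h_\zeta$ touches its affine minorant $\ell_\zeta$ at $(\zeta,0)$. By Lemma 4.1, $F_{h_\zeta}\in\mathcal F(1,2,\infty)$.

With probability at least $3/4-T(2\eta)^{d/2}-Ms^d\ge1/4$, the event $\mathcal A_{T+1}$ occurs, every query satisfies $\|\hat u-\zeta\|^2\ge2\eta$, and every returned point satisfies $\|\hat u-\zeta\|\ge s$. At all these points we then have

$$h(\hat x)-\ell_\zeta(\hat u)>\tfrac12\|\hat u-\zeta\|^2-\eta\ge0.$$

By Lemma 4.1, the run on $F_{h_\zeta}$ coincides with the run on $F_h$. Since $\inf_{y'}h_\zeta(\hat u,y')=\ell_\zeta(\hat u)$, each returned point has gap at least $s^2/2-\eta\ge s^2/4$. So, for some $\zeta$, the error is at least $s^2/16\ge M^{-2/d}/256$. □

The exponent cannot be improved. In step 4 of Algorithm 1, one may minimize $\Phi_a$ over the unit ball by the center of gravity method. The oscillation of $\Phi_a$ there is at most $5/2$, so $O(n\log(2/r))$ queries for each $a$ give accuracy $2r^2$. The proof of Proposition 3.4 then applies unchanged. Hence, for fixed $n\ge m$, the cost of visiting an $\varepsilon$-solution is of order $(LR^2/\varepsilon)^{(m-1)/2}$, up to a logarithmic factor.

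## 7. Convergence analysis without completeness

By Corollary 5.3, the existence of a solution yields no uniform rate for the last iterate. For descent methods it does not even yield convergence to a solution. Take $K=\mathbb R^2_+$ and

$$F(s,t)=\left((s-2)^2,\ s^2+t+\sqrt{1+t^2}\right).$$

The only weighted sum with a minimizer is the first component, so the weak minimizers form the line $s=2$. But $F(s,t)\preccurlyeq_KF(0,0)$ forces $|s|<1$.

We now show that convergence can be recovered by a method that is not a descent method. It applies scalar steepest descent to Tikhonov regularizations of the $f_w$, and prefers the weights whose regularized minimizers have small norm. Ties are broken by a nested rule, adapted from the proof of the low basis theorem [11], which prevents the weights from oscillating.

No search is made in the space of the variables, which may therefore be any real Hilbert space $\mathcal H$. In this section, $F:\mathcal H\to\mathbb R^m$ is $K$-convex and differentiable, and $JF$ is uniformly continuous, hence bounded, on bounded sets. For $\mathcal H=\mathbb R^n$, this condition on $JF$ is just continuity. For each $j\ge1$, fix a finite ordered cover $\mathcal I_j$ of $W$ by compact sets of diameter at most $2^{-j}$. At iteration $k$, we say that $x$ *serves* $w\in W$ if

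$$\|\nabla f_w(x)+x/k\|\le k^{-2}.$$

**Algorithm 2** (*Weight selection method*). *For $k=1,2,\dots$:*

1. *Set $X_k:=\emptyset$. While some $w\in W$ is served by no point of $X_k$, apply steepest descent with Armijo backtracking to $f_w+\|\cdot\|^2/(2k)$ until the gradient has norm at most $k^{-2}/2$, and add the resulting point to $X_k$.*
2. *For $w\in W$, set*
$$q_k(w):=\min\{\|x\|\mid x\in X_k\text{ serves }w\}-1/k,\qquad\delta_k(w):=\max_{i\le k}q_i(w).$$
3. *Set $W_0^k:=W$. For $j=1,\dots,k$, consider the nonempty sets $U=W_{j-1}^k\cap I$, $I\in\mathcal I_j$. Let $W_j^k$ be the first of them for which the integer $\lceil2^j\min_U\delta_k\rceil$ is smallest.*
4. *Let $w^k$ minimize $\delta_k$ on $W_k^k$. Let $x^k$ be a point of least norm among the points of $X_k$ that serve $w^k$.*

Let $\delta(w)$ be the least norm of a minimizer of $f_w$, with $\delta(w)=\infty$ if there is none.

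**Lemma 7.1.** *Each iteration of Algorithm 2 is well defined and makes finitely many queries. Moreover, $\delta_k\le\delta_{k+1}\le\delta$, and*

$$\|x^k\|\le\min_{W_j^k}\delta_k+2^{-j}+1/k\qquad\text{for }0\le j\le k.\tag{9}$$

**Proof.** The function $f_w+\|\cdot\|^2/(2k)$ has bounded level sets, on which its gradient is uniformly continuous. So each scalar descent in step 1 terminates. Its minimizer $p_k(w)$ satisfies $\|p_k(w)\|\le k\|\nabla f_w(0)\|$. Comparison with a minimizer of $f_w$ also gives $\|p_k(w)\|\le\delta(w)$. By strong convexity, a point that serves $w$ is within $1/k$ of $p_k(w)$. Hence $q_k\le\delta$, which proves the inequalities for $\delta_k$.

It also follows that, for fixed $k$, the points added in step 1 lie in a bounded set, on which $JF$ is bounded. So each of them serves all the weights within a fixed positive distance of the weight that produced it. Since $W$ is compact, step 1 terminates. The functions $\delta_k$ take finitely many values, so the minima in steps 3 and 4 are attained.

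Finally, step 3 gives $\min_{W_i^k}\delta_k\le\min_{W_{i-1}^k}\delta_k+2^{-i}$. Adding these inequalities over $j<i\le k$, and using $\|x^k\|\le\delta_k(w^k)+1/k$, we obtain (9). □

**Theorem 7.2.** *Let $F:\mathcal H\to\mathbb R^m$ be $K$-convex and differentiable, with $JF$ uniformly continuous on bounded sets. If $F$ has a weak $K$-minimizer, then $\{w^k\}$ converges to a weight $w^*\in W$, and $\{x^k\}$ converges in norm to the minimizer of $f_{w^*}$ of least norm. This limit is a weak $K$-minimizer. If $F$ has no weak $K$-minimizer, then $\|x^k\|\to\infty$.*

**Proof.** Suppose that, along a subsequence, $w^k\to w$ and $x^k$ converges weakly to $x$. Since $x^k$ is bounded and serves $w^k$, we have $\nabla f_{w^k}(x^k)\to0$. As $JF$ is bounded on bounded sets, $\nabla f_w(x^k)\to0$ too. The gradient inequality and the weak lower semicontinuity of $f_w$ then show that $x$ minimizes $f_w$. This proves the last assertion.

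Suppose now that a weak $K$-minimizer exists, so that $\bar\delta:=\inf_W\delta<\infty$. We show by induction on $j$ that $W_j^k$ is independent of $k$ for large $k$. This is trivial for $j=0$. Once $W_{j-1}^k$ is constant, step 3 compares the integers attached to a fixed finite family of sets. Each of these integers is nondecreasing in $k$. Their minimum is bounded, because $\min_{W_{j-1}^k}\delta_k\le\bar\delta+1$, and so it is eventually constant. From then on, the family of sets attaining this minimum can only shrink. Hence its first member is eventually constant as well.

The limiting sets are nonempty, compact and nested, and their diameters tend to zero. Let $w^*$ be their common point. Since $w^k\in W_j^k$ for $j\le k$, we have $w^k\to w^*$. By (9) with $j=0$, the sequence $\{x^k\}$ is bounded. Letting first $k\to\infty$ and then $j\to\infty$ in (9), we get

$$\limsup_{k\to\infty}\|x^k\|\le\delta(w^*).$$

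By the first paragraph, every weak cluster point of $\{x^k\}$ minimizes $f_{w^*}$. Its norm is at most $\delta(w^*)$, so it is the unique minimizer $x^*$ of least norm. Thus $x^k$ converges weakly to $x^*$ and $\limsup\|x^k\|\le\|x^*\|$, which implies convergence in norm. □

## 8. Final remarks

In scalar smooth convex optimization, the existence of a minimizer gives convergence, and its distance from the starting point gives the rate. With two or more objectives, the first statement remains true for a suitable method, although not for descent methods. The second fails for the last iterate. For the best point visited it holds with the exponent $2/m$ in place of $2$, whatever the ordering cone.

These results are consistent with the known accelerated rates, and they show that the constant $D$ in those rates cannot be replaced by $R$. By Theorem 5.2, a method judged by its best query gains more than a constant factor from a nearby solution only when $D/R$ is large compared with $T^{1-1/m}$.

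Our bounds count evaluations only. Algorithm 1 requires $L$ and $R$, and we make no claim about the arithmetic cost of either algorithm. Algorithm 2 shows that completeness can be dispensed with, but it is not proposed as a practical method.

The hard objectives used here are built from maxima and are not analytic. It remains open which natural subclasses of $K$-convex maps admit a rate in terms of $L$ and $R$ whose exponent does not deteriorate with $m$.
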